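# How Short Can Global Post-Detection Intervals Be? Sharp Bounds for Piecewise Constant Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods give a confidence interval for the size of a change whose location was estimated from the same data. We determine how short such an interval can be in the global post-detection problem of Mehrizi and Chenouri, for degree-zero trend filtering with a fixed penalty $\lambda$ and $n$ independent Gaussian observations of unit variance. Coverage is required for every signal, conditionally only on the target location being detected. Suppose the signal has a bounded jump $\delta$, possibly zero, at this location and is constant on a stretch of order $n$ on each side. If $\lambda$ lies between a positive power of $n$ and a multiple of $\sqrt{n\log n}$, the smallest possible expected length has order $\log(\lambda|\delta|+\log n)$. One explicit interval attains this order without knowing $\delta$. At a false detection the optimum is therefore $\log\log n$, whereas every interval with exact coverage, including the truncated Gaussian interval, needs at least order $\log n$. For fixed $\delta\ne0$ we also find the optimal leading constant. Exact intervals need at least twice as much.

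## 1 Introduction

In genomics, climatology and finance, an estimated change point is usually reported with the size of the change. Classical intervals for that size lose their coverage because the location was chosen from the data. We consider the model
$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors and known $\sigma$. By rescaling, we take $\sigma=1$. The estimated change points are the jumps of
$$\widehat f=\arg\min_{g\in\mathbb R^n}\ \tfrac12\|y-g\|^2+\lambda\sum_{i<n}|g_{i+1}-g_i|. \tag{1}$$
This is trend filtering of degree zero, also called the fused lasso. When a jump is detected at $j$, the target is the spike contrast $\theta=f_{j+1}-f_j$.

Conditional inference after selection was developed by Lee et al. (2016) and Fithian et al. (2014), and brought to change points by Hyun et al. (2018). Its truncated Gaussian intervals often have infinite expected length (Kivaranovic and Leeb, 2021). One remedy is to randomize the selection (Kivaranovic and Leeb, 2024). Another is to condition on less (Liu et al., 2018; Jewell et al., 2022; Carrington and Fearnhead, 2023).

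Mehrizi and Chenouri (2021) take the second route for their PRUTF algorithm, which in degree zero follows the solution path of (1). Their *global* method uses only the fact that $j$ was detected. At a fixed penalty, the truncation set is then the complement of an interval of length $4\lambda$, and their Theorem 6 bounds the length of the confidence interval by a quantity of order $\lambda$. Since usual penalties are of order $\sqrt n$ or larger, this leaves a wide gap above the constant length of the unadjusted interval.

The closest results on arbitrary conditional intervals concern other selection rules. For the largest of several normal observations, Hoff and Tokdar (2025) prove that exact conditional coverage forces infinite expected length. For lasso projection coefficients under Gaussian designs, Ota (2027) proves the same conditionally on the active set. Ota also shows that conservative coverage permits finite expected length once the sign is not conditioned on, with an $O(\log n)$ bound in a proportional regime. Our interval likewise gains by being conservative and by leaving the sign unconditioned. For the global event the expected length is already finite, and the question is its optimal size.

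### 1.1 Summary

The asymptotic statements below assume a bounded jump $\delta$ at $j$, a signal that is constant on order $n$ points on each side, and a fixed penalty with $n^a\le\lambda\le a^{-1}\sqrt{n\log n}$ for some $a>0$.

- Every confidence set with exact conditional coverage has expected length at least $c\log n$ (Theorem 1).
- We construct an interval with finite-sample conditional coverage. Its length is at most of order $\sqrt\lambda$ when the local averages of the data are bounded (Theorem 2).
- Its expected length has order $\log(\lambda|\delta|+\log n)$, and no valid confidence set has smaller order (Theorem 3). At a false detection, the truncated Gaussian interval can thus be improved to order $\log\log n$, and no further.
- For fixed $\delta\neq0$, the optimal expected length is asymptotic to $\frac12 b(\delta)\log(1/\alpha)\log\lambda$, where $1-\alpha$ is the confidence level and $b(\delta)$ is the limiting selection bias. Our interval attains this constant (Theorem 4).

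Section 2 fixes the setting and Section 3 describes the detection event. Section 4 treats exact intervals, Section 5 treats optimal ones, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

Fix $j\in\{1,\dots,n-1\}$ and $\alpha\in(0,1)$, and put $\kappa=\log(1/\alpha)$. The detection events are
$$S^\pm=\{y:\pm(\widehat f_{j+1}-\widehat f_j)>0\},\qquad S=S^+\cup S^-,$$
so that $S^-=-S^+$. Let $\eta=e_{j+1}-e_j$, $X=\eta^Ty$ and $y_\perp=y-X\eta/2$. Then $X\sim N(\theta,2)$ is independent of $y_\perp$.

We write $\psi$ for the $N(0,2)$ density, which is bounded by 1 and is 1-Lipschitz. The standard normal survival function is $\bar\Phi$, and $E[U;B]$ means $E[U\mathbf 1_B]$.

### 2.2 Valid and Exact Confidence Sets

A confidence set $I$ may be randomized and need not be an interval. We assume joint measurability and write $|I|$ for its Lebesgue measure. We call $I$ *valid* if
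$$P_f(\eta^Tf\in I\mid S)\ge1-\alpha\qquad\text{for all }f\in\mathbb R^n,$$
and *exact* if equality always holds. The global interval, obtained by inverting the law of $X$ given $S$ and $y_\perp$, is exact.

With $g_t(y)=P(t\in I\mid y)$, the identity of Pratt (1961) reads
$$E[|I|;B]=\int E[g_t;B]\,dt. \tag{2}$$

### 2.3 Signals at Which Length Is Evaluated

Fix $a\in(0,1/2)$ and let $m=\lceil an\rceil$.

**Condition (A).** We have $m\le j\le n-m$ and $n^a\le\lambda\le a^{-1}\sqrt{n\log n}$. The signal is constant on $(j-m,j]$ and on $(j,j+m]$, and $\delta=f_{j+1}-f_j$ satisfies $|\delta|\le1/a$.

The signal is arbitrary elsewhere, so it may have many other change points, including staircase patterns. Unless stated otherwise, the positive constants $c,C$ depend only on $a$ and $\alpha$. The selection bias in the reported direction is
$$b_n=E_f[\operatorname{sign}(X)(X-\delta)\mid S].$$

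## 3 Construction of the Detection Event

Define the sums running away from the target,
$$A_k=y_j+\dots+y_{j-k+1},\qquad B_k=y_{j+1}+\dots+y_{j+k}.$$
Let $c_\ell=2$ for $\ell<j$ and $c_j=1$. Similarly, let $c'_\ell=2$ for $\ell<n-j$ and $c'_{n-j}=1$. Put
$$L_\ell=\max\Big\{\max_{k\le\ell}\frac{A_k}k,\ \frac{A_\ell+c_\ell\lambda}\ell\Big\},\qquad R_\ell=\min\Big\{\min_{k\le\ell}\frac{B_k}k,\ \frac{B_\ell-c'_\ell\lambda}\ell\Big\},$$
and let $L=\min_{\ell\le j}L_\ell$ and $R=\max_{\ell\le n-j}R_\ell$. Call a vector $v$ *rising* if $v_i\le0$ for $i\le j$ and $v_i\ge0$ for $i>j$.

**Lemma 1.**

(a) $S^+=\{L<R\}$. In particular, $X>0$ on $S^+$. For every rising $v$, we have $S^++v\subseteq S^+$ and $S^--v\subseteq S^-$.

(b) There is a function $V=V(y_\perp)\ge0$ such that $S^+=\{X>V\}$ and $S^-=\{X<V-4\lambda\}$.

Part (a) is a variant of the min-max formula of Chatterjee (2024). Part (b) is the truncation set of Liu et al. (2018, Proposition 1) and Mehrizi and Chenouri (2021, Theorem 5). Appendix A.1 proves both in the form we need.

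We call $M=X-V$ the *margin*. Given $y_\perp$, it has density $x\mapsto\psi(V-\delta+x)$. Integration gives
$$E[X-\delta;S^+]=2E\psi(V-\delta). \tag{3}$$
Thus the selection bias measures how often the margin is close to zero.

## 4 A Critique of Exact Post-Detection Intervals

A small margin is compatible with very negative values of $\theta$. Along the line on which $y_\perp$ is fixed, the event $S^-$ is $4\lambda$ away, so it helps to exclude only values of order $-\lambda$. Exact sets cannot escape this restriction.

**Theorem 1.** Under Condition (A), $c\le b_n\le C$ for large $n$. Uniformly over all exact sets $I$,
$$E_f[|I|\mid S]\ge(1-o(1))\,\kappa\,b_n\log\lambda .$$

The proof, in Appendix A.3, quantifies the completeness and Neyman–Pearson argument of Hoff and Tokdar (2025).

## 5 Optimal Post-Detection Intervals

### 5.1 Using the Unobserved Sign

The event $S^-$ is much closer in directions other than $\eta$. Moving in such a direction changes the likelihood by a factor that depends on the unknown signal. Moving in two opposite directions cancels that factor.

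Let $w$ be a rising vector with $\|w\|\le1$, and define
$$T(y)=\inf\{t\ge0:\ y-tw\in S^-\}.$$

**Lemma 2.** For every $f\in\mathbb R^n$ with $\eta^Tf=-s<0$,
$$P_f(S^+\cap\{8T<s\}\mid S)\le\tfrac12e^{-s^2/16}.$$

For $n\ge3$ and $\lambda\ge1$ we choose
$$w_{j+k}=\frac{\omega_k}3,\qquad w_{j+1-k}=-\frac{\omega_k}3,\qquad \omega_k=\max\Big\{\frac1{\sqrt{k\log n}},\ \frac{\mathbf 1\{k\le\lambda\}}{\sqrt\lambda}\Big\}.$$
Since $\sum_{k\le n}\omega_k^2\le3$, we have $\|w\|\le1$.

Let $\gamma=\alpha/(3\log n)$ and $s_0=4\sqrt{\log(1/\gamma)}$. For $y\in S^+$, put
$$p_t(y)=\frac{\bar\Phi((X-t)/\sqrt2)}{\bar\Phi((V-t)/\sqrt2)},$$
$$I^*(y)=\big\{t:\ p_t(y)\ge\alpha-2\gamma,\quad -\max(8T,s_0)\le t\le X+s_0/2\big\}.$$
For $y\in S^-$, put $I^*(y)=-I^*(-y)$. By Lemma 1, both $V$ and $T$ can be found by bisection, with one fit of (1) per step.

**Theorem 2.** Let $n\ge3$ and $\lambda\ge1$.

(a) $I^*$ is a nonempty interval and is valid.

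(b) Suppose $\lambda\le\min(j,n-j)$. Let $\Delta$ be half the range of the averages $A_k/k$ and $B_k/k$, $k\le\lambda$. Then, everywhere on $S$,
$$|I^*|\le|X|+2s_0+24(4+\Delta)\sqrt\lambda .$$

Lemma 2 and Theorem 2 are proved in Appendix A.4.

### 5.2 The Optimal Rate

**Theorem 3.** Under Condition (A), for all large $n$ and every valid set $I$,
$$E_f[|I|\mid S]\ge c\log(\lambda|\delta|+\log n),\qquad E_f[|I^*|\mid S]\le C\log(\lambda|\delta|+\log n).$$

The proof is in Appendix A.5. The optimal length is of larger order at a real change than at a false one. The reason is that a real change makes the opposite sign unlikely, so that sign is less useful for excluding distant values.

When $\delta=0$ the two signs can be equally likely, and one might expect bounded length. However, a perturbation of bounded norm, spread over order $\log n$ dyadic scales, changes the odds of the two signs by a factor $e^{c\sqrt{\log n}}$. A valid set must also cover under this perturbation, which produces the term $\log\log n$.

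### 5.3 The Optimal Constant at a True Change Point

**Theorem 4.** Assume Condition (A) with $\delta\ne0$ fixed. Then $b_n$ converges to a limit $b(\delta)\in(0,\infty)$ that depends only on $\delta$, and the following hold.

(a) As $n\to\infty$,
$$\inf_{I\text{ valid}}E_f[|I|\mid S]\ \sim\ E_f[|I^*|\mid S]\ \sim\ \tfrac12\,\kappa\,b(\delta)\log\lambda .$$

(b) There is $c_\delta>0$, depending also on $a$ and $\alpha$, such that for large $n$ every valid set satisfies
$$P_f(|I|\ge c_\delta\sqrt\lambda\mid S)\ge c_\delta/\sqrt\lambda .$$

The proof is in Appendix A.6. By Theorem 1 and part (a), exact sets are asymptotically at least twice as long as necessary. Since $X$ and $\Delta$ have Gaussian tails, part (b) shows that the exponent $1/2$ in Theorem 2(b) cannot be lowered.

**Remark 1.** A set for $\theta$ that is valid given the whole fitted change point set and its signs, or given the neighbouring change points, is also valid given $S$. So is a set with conditional coverage for every $\sigma$. At a fixed penalty, the lower bounds of Theorems 3 and 4 therefore cover these schemes too.

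**Remark 2.** Bonferroni intervals cover all $n-1$ jumps simultaneously and have length $(4+o(1))\sqrt{\log n}$, but they lack conditional coverage. Under Condition (A), the optimal conditional interval is asymptotically longer than these at a fixed nonzero jump and shorter at a false detection. Exact conditional intervals are longer in both cases.

## 6 Discussion

We have found the optimal order of the expected length of global post-detection intervals under Condition (A), and the optimal constant at a fixed nonzero jump. The comparisons are asymptotic, and the numerical constants in $I^*$ have not been tuned for small samples.

The lower bounds in Theorems 3 and 4 use coverage only at signals with $O(\log n)$ more change points than $f$. These signals have short segments, so the bounds need not hold for procedures that assume a minimum segment length. We have not treated higher polynomial degrees, wider contrasts, or the data-dependent stopping rule of PRUTF.

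## Appendix A

### A.1 Proof of Lemma 1

The optimality conditions for (1) are $\widehat f_i=y_i+u_i-u_{i-1}$, where $u_0=u_n=0$, $|u_i|\le\lambda$, and $u_i=\lambda\operatorname{sign}(\widehat f_{i+1}-\widehat f_i)$ at each jump. Hence
$$\sum_{j-k<i\le j}\widehat f_i=A_k+u_j-u_{j-k}. \tag{4}$$

(a) Fix $\ell\le j$, and let $k$ be maximal such that $\widehat f_i\ge\widehat f_j$ on $(j-k,j]$. If $k\ge\ell$, then (4) gives $\ell\widehat f_j\le A_\ell+c_\ell\lambda$. If $k<\ell$, then $u_{j-k}=\lambda$, so $k\widehat f_j\le A_k$. Thus $\widehat f_j\le L$. Similarly $\widehat f_{j+1}\ge R$, so $L<R$ implies $y\in S^+$.

Conversely, let $y\in S^+$, so that $u_j=\lambda$. Let $\ell$ be maximal such that $\widehat f$ is nondecreasing on $(j-\ell,j]$. Then $u_j-u_{j-\ell}=c_\ell\lambda$, and (4) gives $L_\ell\le\widehat f_j$. Similarly $R\ge\widehat f_{j+1}$, so $L<R$.

The other claims follow from $L\ge y_j$, $R\le y_{j+1}$, and the fact that $L$ and $R$ are nondecreasing in the observations on their own sides.

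(b) The minimizer $\tilde f$ of (1) subject to $g_j=g_{j+1}$ depends only on $y_\perp$. It satisfies the optimality conditions with $u_j$ unrestricted, and $u_j=\sum_{i\le j}(\tilde f_i-y_i)$ is $X/2$ plus a function of $y_\perp$. We have $y\notin S$ exactly when $|u_j|\le\lambda$, which confines $X$ to a closed interval of length $4\lambda$. Since $\eta$ is rising, (a) identifies the upper half-line with $S^+$ and shows that $V\ge0$. ∎

### A.2 Preliminary Estimates

Whenever Condition (A) is assumed, we take $n$ large and subtract a constant so that $f=0$ on $(j-m,j]$. Estimates proved for $S^+$ and both signs of $\delta$ transfer to $S^-$ on replacing $y$ by $-y$. We use three classical facts.

- **(F1)** For a standard Gaussian random walk, $P(U_1,\dots,U_k>0)=\binom{2k}k4^{-k}\in[\frac1{2\sqrt k},\frac1{\sqrt k}]$ (Sparre Andersen, 1954). For $\delta,x>0$, the exponential martingale gives $P(\sup_k(U_k-k\delta/2)\ge x)\le e^{-\delta x}$.
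- **(F2)** Under a density with $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). This covers Gaussian walks and bridges restricted to products of intervals.
- **(F3)** Conditioning a Gaussian vector on a convex set does not increase the variance of a linear form (Brascamp and Lieb, 1976). Applying this to exponential tilts shows that the form is sub-Gaussian about its conditional mean, with its unconditional variance as variance proxy.

Let $N=2^{q+1}$ be the largest power of two not exceeding $\sqrt\lambda$. Then $q\asymp\log n$.

**Lemma 3.** For $z\ge0$, let $E_z$ refer to a standard Gaussian walk bridge from $Z_0=0$ to $Z_N=z$, conditioned on $Z_1,\dots,Z_{N-1}>0$. Put
$$Y_k=Z_k-kz/N,\qquad W=\sum_{i=1}^q2^{-i/2}Y_{2^i},\qquad\mu=E_0W.$$

(a) $E_zZ_k\le k(5+z/N)$.

(b) $\mu\ge q/2$ and $\mu-3z/\sqrt N\le E_zW\le\mu$.

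(c) $Z_1$ and $W$ are sub-Gaussian about their means, with variance proxies $1$ and $6q$.

(d) Given $Z_2,\dots,Z_N$, the density of $Z_1$ is at most 2. On $[0,1]$ it is bounded below by a positive constant when $Z_2$ is bounded.

*Proof.* Raising $z$ multiplies the density by an increasing function of $Z_{N-1}$. By (F2), $E_zZ_k$ is nondecreasing in $z$. For $z\ge3N$, positivity has probability at least $1-\sum_ke^{-9k/2}\ge1/2$, so $E_zZ_k\le kz/N+2\sqrt k$. This proves (a).

The vector $Y$ is a centred bridge conditioned on $Y_k>-kz/N$ for all $k<N$. Conditioning further on an increasing event gives its law at $z=0$. Together with the monotonicity above, (F2) yields
$$E_0Y_k-kz/N\le E_zY_k\le E_0Y_k .$$
By (F2) again, $E_0Y_k$ is at least the mean under the single condition $Y_k>0$. For $k\le N/2$ that mean is at least $\sqrt{k/\pi}$. Summing, and using $\sum_{i\le q}2^{i/2}\le3\sqrt N$, proves (b).

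The unconditioned variance of $W$ is at most $\sum_{i,i'\le q}2^{-|i-i'|/2}\le6q$, so (F3) gives (c). For (d), the conditional law is $N(Z_2/2,1/2)$ restricted to $(0,\infty)$, with $Z_2>0$. ∎

**Detection probabilities.** Suppose $\delta\ge0$. The events $L_m<0$ and $R_m>0$ are independent. By (F1) and (F2), each has probability at least $\bar\Phi(2\lambda/\sqrt m)/(2\sqrt m)$. Hence, for either sign of $\delta$,
$$P(S)\ge n^{-C}. \tag{5}$$

For $\delta>0$ we also have
$$P(S^-)\le2e^{-\lambda\delta}+2e^{-m\delta^2/8}. \tag{6}$$
Indeed, on $S^-$ either $L(-y)<-\delta/2$ or $R(-y)>-\delta/2$. In the first case, some $\ell$ satisfies $A_k>k\delta/2$ for all $k\le\ell$ and $A_\ell>\ell\delta/2+\lambda$. The possibility $\ell\le m$ has probability at most $e^{-\lambda\delta}$ by (F1), while $\ell>m$ forces $A_m>m\delta/2$. The second case is symmetric.

**Reduction to a bridge.** Define
$$\mathcal G=\{|A_k|,\ |B_k-k\delta|\le C_1\sqrt{k\log n}\ \text{ for all }k\le m\},$$
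$$\mathcal G_0=\{|y_i|\le\lambda/(2N)\ \text{ for }j-N<i\le j+N\}.$$
By (5) and union bounds, we can fix $C_1$ so that
$$P(\mathcal G^c)^{1/2}\le n^{-5}P(S),\qquad \mathcal G\subseteq\mathcal G_0,\qquad P(\mathcal G_0^c)\le e^{-\lambda/10}. \tag{7}$$

On $S^+\cap\mathcal G_0$, every $\ell<N$ satisfies $L_\ell>\lambda/(2N)\ge R>L$. So $L$ is attained at an index $\ell\ge N$, and likewise $R$. In particular,
$$\max_{k\le N}A_k/k\le L<R\le\min_{k\le N}B_k/k\qquad\text{on }S^+\cap\mathcal G_0. \tag{8}$$

Put $Z_k=B_k-kL$ and $\epsilon_n=C_1\sqrt{\log n/N}$. Let $Q^+$ be the event that:

1. $Z_k>0$ for $1\le k<N$;
2. for some $\ell\ge N$, $Z_k>0$ for $N\le k\le\ell$ and $Z_\ell>c'_\ell\lambda$;
3. $L\ge\max_{k\le N}A_k/k$, $A_N/N\ge-\epsilon_n$ and $B_N/N\le\delta+\epsilon_n$.

Let $Q^-=-Q^+$. We have shown that $S^\pm\cap\mathcal G\subseteq Q^\pm$, and Lemma 1 gives $Q^\pm\subseteq S^\pm$. On $Q^+$,
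$$-\epsilon_n\le A_N/N\le L<B_N/N\le\delta+\epsilon_n. \tag{9}$$

Let $\mathcal H$ be generated by $B_N$ and the observations outside $(j,j+N]$. Conditions 2 and 3 are $\mathcal H$-measurable. Therefore, **given $\mathcal H$ and $Q^+$, the path $(Z_k)_{k\le N}$ has the law in Lemma 3**, with $0<z\le N(\delta+2\epsilon_n)$.

**The bias.** Since $y_{j+1}=Z_1+L$, Lemma 3(a), (9) and (7) give $E[y_{j+1};S^+]\le CP(S)$. The reflection $y_i\mapsto\delta-y_{n+1-i}$, $j\mapsto n-j$ gives the same bound for $-y_j$. Thus
$$E[X;S^+]\le CP(S), \tag{10}$$
and $b_n\le C$. Also $V-\delta\ge-1/a$, so $E[X-\delta\mid y_\perp,S^+]\ge c$. Hence $b_n\ge c$.

**A Neyman–Pearson inequality.** Let $g:(0,\infty)\to[0,1]$ and $H\ge\kappa$. Then
$$\int_0^Hg(x)\,dx\ge\kappa+\frac{D-e^{-H}}\alpha,\qquad\text{where } D=\int_0^\infty g(x)e^{-x}dx-(1-\alpha). \tag{11}$$
This follows by integrating $(g(x)-\mathbf 1\{x\le\kappa\})(1-e^{-x}/\alpha)\ge0$ over $(0,H)$.

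### A.3 Proof of Theorem 1

The bounds on $b_n$ were proved above. Write $g_t(y_\perp,x)$ for the value of $g_t$ at margin $x$.

When $\theta=t$ is fixed, $y_\perp$ is a complete sufficient statistic. Exactness therefore implies that, for almost every $(t,y_\perp)$ and with $\beta=(V-t)/2$,
$$\int_{\{x>0\}\cup\{x<-4\lambda\}}\{g_t(y_\perp,x)-(1-\alpha)\}\,e^{-\beta x-x^2/4}\,dx=0.$$
Suppose $\log^2n\le\beta\le\lambda/2$. For the function $x\mapsto g_t(y_\perp,x/\beta)$, the quantity $D$ in (11) then satisfies
$$D\ge-\beta\int_0^\infty\frac{x^2}4e^{-\beta x}dx-\beta\int_{4\lambda}^\infty e^{\beta x-x^2/4}dx\ge-\frac1{2\beta^2}-e^{-2\lambda^2}.$$

Fix $H$. If $V\le\log n$, then $\psi(V-\delta+x/\beta)=(1+o(1))\psi(V-\delta)$ uniformly for $x\in[0,H]$. On this event, (11) gives
$$E[g_t\mathbf 1_{S^+}\mid y_\perp]\ge\{\kappa-e^{-H}/\alpha-o(1)\}\,\psi(V-\delta)/\beta .$$
Integrate over the stated range, using $|dt|=2\,d\beta$, and let $H$ be arbitrarily large. By (2),
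$$E[|I|;S^+]\ge(2\kappa-o(1))\log\lambda\;E[\psi(V-\delta);V\le\log n].$$
Removing the restriction on $V$ changes the last expectation by at most $\psi(\log n-1/a)$, which is $o(P(S))$ by (5). Apply (3), add the corresponding bound for $S^-$, and divide by $P(S)$. ∎

### A.4 Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Let $F=S^+\cap\{8T<s\}$ and $v=sw/8$. Lemma 1(a) gives
$$F+v\subseteq S^+,\qquad F-v-s\eta/2\subseteq S^-.$$
Let $\phi_f$ be the $N(f,\mathrm{Id})$ density. For $y\in F$ we have $X>0$, so
$$\log\frac{\phi_f(y+v)\,\phi_f(y-v-s\eta/2)}{\phi_f(y)^2}=\frac s2(X+s)-\|v\|^2-\frac s2v^T\eta-\frac{s^2}4\ge s^2\Big(\frac14-\frac1{64}-\frac{\sqrt2}{16}\Big)\ge\frac{s^2}8 .$$
Integrating over $F$ and applying Cauchy–Schwarz gives
$$P_f(F)\le e^{-s^2/16}\sqrt{P_f(S^+)P_f(S^-)}\le\tfrac12e^{-s^2/16}P_f(S).\qquad∎$$

**Theorem 2(a).** By the monotone likelihood ratio property, $p_t$ increases with $t$. If $t\ge X+s_0/2$, then $p_t\ge\bar\Phi((X-t)/\sqrt2)\ge1-\gamma$. Hence $I^*$ is a nonempty interval.

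Given $y_\perp$ and $S^+$, the variable $p_\theta$ is uniform. The constraints $p_\theta\ge\alpha-2\gamma$ and $\theta\le X+s_0/2$ therefore fail with total conditional probability at most $\alpha-\gamma$. The same holds on $S^-$.

The remaining constraint can exclude $\theta$ only if $|\theta|>s_0$, and only on the detection event whose sign is opposite to that of $\theta$. By Lemma 2, this has probability at most $\gamma/2$ given $S$. The total error is less than $\alpha$.

**Theorem 2(b).** Let $\kappa_n=\log(1/(\alpha-2\gamma))$. For $h\ge0$ we have $\bar\Phi(x+h)\le e^{-xh}\bar\Phi(x)$. Since $V\ge0$, it follows that $p_{-s}\le e^{-sM/2}$ for $s>0$. Thus, on $S^+$,
$$|I^*|\le X+2s_0+\min(2\kappa_n/M,\ 8T). \tag{12}$$

Put $\Omega_k=\omega_1+\dots+\omega_k$. For every $\ell\le\min(j,n-j)$,
$$T\le3\max_{k\le\ell}\frac{|A_k|\vee|B_k|}{\Omega_k}+\frac{6\lambda}{\Omega_\ell}. \tag{13}$$
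Indeed, if $t$ exceeds the right side, the vector $tw-y$ has $L_\ell<0<R_\ell$ and so lies in $S^+$.

Adding a constant to $y$ does not change $T$, so we may centre the averages that define $\Delta$. Take $\ell=\lfloor\lambda\rfloor$ and use $\Omega_k\ge k/\sqrt\lambda$. This gives $T\le3(\Delta+4)\sqrt\lambda$. The claim follows from (12) and symmetry. ∎

### A.5 Proof of Theorem 3

Write $\Lambda=\lambda|\delta|+\log n$.

#### Upper bound

In (13), use $\Omega_k\ge\sqrt{k/\log n}$ and $\ell=\min(m,\lceil\lambda/|\delta|\rceil)$, with $\ell=m$ if $\delta=0$. On $\mathcal G$,
$$8T\le24\sqrt{\log n}\,\big(|\delta|\sqrt\ell+C_1\sqrt{\log n}+2\lambda/\sqrt\ell\big)\le s_1:=C\sqrt{\Lambda\log n}.$$
Taking $\ell=1$ gives $ET^2\le n^3$, so $E[T;\mathcal G^c]=o(P(S))$ by (7). Now (10) and (12) yield
$$E[|I^*|;S^+]\le Cs_0P(S)+\int_1^{s_1}P(0<M<2\kappa_n/s)\,ds. \tag{14}$$

Since $V-\delta\ge-1/a$, we have $\psi(V-\delta+x)\le C\psi(V-\delta)$ for $x\ge0$. By (3) and (10), $P(0<M<x)\le CxP(S)$. The right side of (14) is therefore at most $CP(S)\log\Lambda$. The same bound holds on $S^-$.

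#### Lower bound

Let $G$ be a positive linear combination of likelihood ratios $dP_{f'}/dP_f$, all with $\eta^Tf'=t$. Validity gives $E[G\{g_t-(1-\alpha)\};S]\ge0$. Suppose that, for some $\beta\ge1$,
$$E[G\mid Q^+]\ge\frac c\beta,\qquad E[G^2\mid Q^+]\le\frac C\beta,\qquad E[G;S\setminus Q^+]=o\Big(\frac{P(Q^+)}\beta\Big). \tag{15}$$
Then $E[Gg_t\mid Q^+]\ge c/\beta$. Cauchy–Schwarz and $g_t^2\le g_t$ give
$$E[g_t\mid Q^+]\ge c/\beta .$$

In each case below, $P(Q^+)\ge P(S)/3$ and $t$ is a constant minus $\beta$. We verify (15) uniformly over a range $[\beta_0,\beta_1]$ with $\log(\beta_1/\beta_0)\ge c\log\Lambda$. The theorem then follows from (2).

**Case 1: $\lambda|\delta|\le\log^2n$.** Changing all signs if necessary, assume $P(Q^+)\ge P(Q^-)$. By (7), $P(Q^+)\ge P(S)/3$. Let $1\le\beta\le(\log n)^{1/5}$.

The statistic of Lemma 3 is linear in the data:
$$W=\sum_{i=1}^q2^{-i/2}\big(B_{2^i}-2^iB_N/N\big).$$
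Write $W/\sqrt q=h^Ty$, so that $\|h\|^2\le6$ and $h^Tf=0$. Take $f'=f+h-\beta e_{j+1}$. Its likelihood ratio is proportional to
$$G=\exp(\xi-\beta y_{j+1}),\qquad \xi=(W-\mu)/\sqrt q .$$

Here $|\delta|\le\epsilon_n$. On $Q^+$, (9) therefore gives $\beta|L|\le1$ and $Z_N\le C\sqrt{Nq}$. By Lemma 3(b,c), given $\mathcal H$ and $Q^+$, the variable $\xi$ has mean in $[-C,0]$ and variance proxy 6. It is a function of $Z_2,\dots,Z_N$, and $G$ is within a factor $e$ of $e^{\xi-\beta Z_1}$.

By Chebyshev's and Markov's inequalities, the event $\{\xi\ge-C,\ Z_2\le C\}$ has conditional probability at least $1/2$ for large $C$. Integrating first over $Z_1$ with Lemma 3(d) gives the first two bounds in (15).

On $Q^-$, put $\tilde y=-y\in Q^+$. Then
$$G(y)=\exp\{-2\mu/\sqrt q-\xi(\tilde y)+\beta\tilde y_{j+1}\}.$$
Lemma 3 and Cauchy–Schwarz give
$$E[G;Q^-]\le C\exp(-\sqrt q+6\beta+\beta^2)\,P(Q^-)=o(P(Q^+)/\beta),$$
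because $\beta^2\le(\log n)^{2/5}=o(\sqrt q)$.

Finally, $EG^2\le\exp(2\|h-\beta e_{j+1}\|^2+2\beta|\delta|)\le n$. By (7), the contribution of $\mathcal G^c$ is negligible as well. This proves (15).

**Case 2: $\lambda|\delta|>\log^2n$.** We may assume $\delta>0$. Since $m\ge a^3\lambda^2/\log n$, (6) gives $P(S^-)\le4e^{-\lambda\delta}$. Hence $P(Q^+)\sim P(S)$ by (5) and (7).

For a set $\mathcal K\subseteq\{1,\dots,N\}$ and $1\le\beta\le(\lambda\delta)^{1/3}$, take
$$G=\sum_{k\in\mathcal K}\exp\Big\{-\frac{\beta k}{k+1}\Big(y_{j+1}-\frac{A_k}k\Big)\Big\}.$$
Each term is proportional to a likelihood ratio with $t=\delta-\beta$. By (8), $G\le N$ on $S^+\cap\mathcal G_0$. Also $(EG^2)^{1/2}\le Ne^{\beta^2}$. Therefore
$$E[G;S\setminus Q^+]\le NP(\mathcal G^c)+Ne^{\beta^2}\big(4e^{-\lambda\delta}+e^{-\lambda/10}\big)^{1/2},$$
which gives the third bound in (15).

The variables $d_k=L-A_k/k$ are $\mathcal H$-measurable and nonnegative on $Q^+$. On that event,
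$$e^{-\beta Z_1}\max_{k\in\mathcal K}e^{-\beta d_k}\le G\le e^{-\beta Z_1/2}\sum_{k\in\mathcal K}e^{-\beta d_k/2}.$$
By Lemma 3(a,d), it remains to show that
$$P\Big(\min_{k\in\mathcal K}d_k\le\frac1\beta\ \Big|\ Q^+\Big)\ge\frac12,\qquad E\Big[\Big(\sum_{k\in\mathcal K}e^{-\beta d_k/2}\Big)^2\ \Big|\ Q^+\Big]\le C. \tag{16}$$

*Case 2a: $\delta\le\lambda^{-1/2000}$.* Take $\mathcal K=\{N\}$ and $1\le\beta\le(\lambda\delta)^{1/4000}$. By (9), $d_N\le\delta+2\epsilon_n\le1/\beta$, so (16) holds.

*Case 2b: $\delta>\lambda^{-1/2000}$.* Take $\mathcal K=\{1,\dots,K\}$ with $K=\lfloor\lambda^{1/100}\rfloor$, and let $\lambda^{1/5}\le\beta\le\lambda^{1/4}$.

Requiring $A_1<-1$ and applying (F1) to the later steps gives
$$P(L_m<\delta/2)\ge\bar\Phi(1)(1-e^{-\delta})-e^{-m\delta^2/32}\ge c\delta .$$
The independent event $R_m>\delta/2$ satisfies the same bound. Hence $P(Q^+)\ge c\lambda^{-1/1000}$.

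If $\min_{k\le K}d_k>0$, then $L\le L_m$ forces
$$\max_{k\le K}\frac{A_k}k<\max\Big\{\max_{K<k\le m}\frac{A_k}k,\ \frac{A_m+2\lambda}m\Big\}.$$
The right side exceeds $K^{-1/4}$ with probability smaller than any power of $1/n$. Shifting $\lfloor\sqrt K\rfloor$ observations by $K^{-1/4}$ has a likelihood ratio with second moment at most $e$. Cauchy–Schwarz and (F1) therefore give
$$P\big(A_k\le kK^{-1/4}\text{ for all }k\le\sqrt K\big)\le CK^{-1/8}=o(P(Q^+)).$$
This proves the first part of (16).

For $k<l\le K$, the variance of $A_k/k-A_l/l$ is at least $K^{-2}$. The probability that two of the $d_k$ lie within $\beta^{-1/2}$ of each other is thus at most $K^3\beta^{-1/2}$. Otherwise, on $Q^+$, the sum in (16) is at most $1+Ke^{-\sqrt\beta/2}\le2$. Its conditional second moment is at most
$$4+K^5\beta^{-1/2}/P(Q^+)=4+o(1).$$
This proves (16) and the theorem. ∎

### A.6 Proof of Theorem 4

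Assume $\delta>0$. Constants may now depend on $\delta$. By (6), $P(S^-)\le e^{-c\lambda}$.

**The limiting boundary.** Define
$$M_{kl}=\frac{2(B_l/l-A_k/k)}{1/k+1/l}=v_{kl}^Ty .$$
Since $\eta^Tv_{kl}=2$, we can write $M_{kl}=X-V_{kl}(y_\perp)$. Couple all sample sizes by taking the observations in the two windows from fixed infinite $N(0,1)$ and $N(\delta,1)$ sequences. For these sequences, put
$$\mathcal L(x)=\sup_{k\ge1}\frac{A_k-x/2}k,\qquad\mathcal R(x)=\inf_{l\ge1}\frac{B_l+x/2}l .$$

Almost surely, $A_k/k\to0$ and $\limsup A_k=\infty$. Hence the supremum is positive and attained for every $x$, and $\mathcal L$ decreases continuously and strictly from $\infty$ to $0$. Similarly, $\mathcal R$ increases from $-\infty$ to $\delta$. They meet at a unique $x_0$, with common value $t_0\in(0,\delta)$.

It follows that $V_\infty:=\sup_{k,l}V_{kl}$ equals $X+x_0$ and is attained. The maximizing pair is almost surely unique, since differences of distinct $V_{kl}$ are nondegenerate Gaussians.

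Evaluate $L$ at $y+x_0\eta/2$, and let $k_0$ attain $\mathcal L(x_0)$. We have $L_\ell\ge t_0$ for $\ell\ge k_0$, and $L_\ell\to\infty$ for $\ell<k_0$. Since $\lambda/m\to0$, eventually $L_m=t_0$. So $L=t_0$ eventually, and likewise $R=t_0$. As $R-L$ increases strictly along $\eta$, we conclude that almost surely
$$V=V_\infty\quad\text{for all large }n. \tag{17}$$

Consequently,
$$P(S)\to\pi_0:=E\bar\Phi\big((V_\infty-\delta)/\sqrt2\big)>0,\qquad E\psi(V-\delta)\to\rho:=E\psi(V_\infty-\delta)>0 .$$
By (3), $b_n\to b(\delta)=2\rho/\pi_0$.

**Upper bound in (a).** In (14), we have $P(0<M<x)\le xE\psi(V-\delta)+x^2$ and $\log s_1\sim\frac12\log\lambda$. Hence
$$E[|I^*|;S^+]\le(\kappa\rho+o(1))\log\lambda .$$
The contribution of $S^-$ tends to zero by (12), (13) and Cauchy–Schwarz. Divide by $P(S)$.

**Lower bound in (a).** Fix an integer $K$ and $H\ge\kappa$. Let $F_K$ be the event that the maximizing pair lies in $\{1,\dots,K\}^2$. Let $\mathcal E_K=\{V\ge\max_{k,l\le K}V_{kl}\}$, which depends only on $y_\perp$.

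If $V<V_{kl}$ for some $k,l\le K$, the point $y-M_{kl}\eta/2$ lies in $S^+$ and has $A_k/k=B_l/l$. By (8), it lies outside $\mathcal G_0$. This forces $|y_i|>\lambda/\{2N(K+1)\}$ for some $i\in(j-N,j+N]$. Hence $P(\mathcal E_K^c)\le e^{-c_K\lambda}$.

Let $t=\delta-2\beta$. Validity at $f-\beta v_{kl}$ gives
$$E\big[\{g_t-(1-\alpha)\}e^{-\beta M_{kl}};S\big]\ge0. \tag{18}$$
For $k,l\le K$ we have $\|v_{kl}\|^2\le2K$ and $EM_{kl}>0$. By Cauchy–Schwarz, the part of (18) on $S^-\cup\mathcal E_K^c$ is at most $e^{2K\beta^2-c'_K\lambda}$ in absolute value. Choose $\tau_K>0$ so small that this is $o(1/\beta)$ uniformly for
$$\log\lambda\le\beta\le\beta_1:=\tau_K\sqrt\lambda .$$
All $o(1)$ terms below are uniform over this range and over valid sets.

Put
$$\Gamma_\beta=\mathbf 1_{\mathcal E_K}\sum_{k,l\le K}e^{-\beta(V-V_{kl})}\le K^2 .$$
Sum (18) over $k,l\le K$, multiply by $\beta$, and condition on $y_\perp$. Since $M_{kl}=M+V-V_{kl}$, we obtain
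$$E\Big[\Gamma_\beta\int_0^\infty\{g_t(y_\perp,x/\beta)-(1-\alpha)\}\,e^{-x}\,\psi(V-\delta+x/\beta)\,dx\Big]\ge-o(1).$$

By (17) and uniqueness of the maximizer, $\sup_{\beta\ge\log\lambda}|\Gamma_\beta-\mathbf 1_{F_K}|\to0$ almost surely. Let $D(y_\perp)$ be the quantity in (11) for $x\mapsto g_t(y_\perp,x/\beta)$. Bounded convergence and the Lipschitz property of $\psi$ give
$$E[\psi(V-\delta)D]\ge-P(F_K^c)-o(1).$$
Multiplying (11) by $\psi(V-\delta)$ and taking expectations now yields
$$\beta\,E[g_t;\ 0<M<H/\beta]\ge\kappa\rho-\frac{P(F_K^c)+e^{-H}}\alpha-o(1). \tag{19}$$

Integrate in (2), using $|dt|=2\,d\beta$ and $\log(\beta_1/\log\lambda)\sim\frac12\log\lambda$. Let $n\to\infty$ and then $K,H\to\infty$. This gives $E[|I|;S]\ge(\kappa\rho-o(1))\log\lambda$, which proves (a).

**Part (b).** Fix $K$ and $H$ so that the right side of (19) eventually exceeds $\kappa\rho/2$. Let $J=[\delta-2\beta_1,\delta-\beta_1]$ and $F=\{0<M<2H/\beta_1\}$. Then $F\subseteq S$ and $P(F)\le2H/\beta_1$.

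Integrating (19) over $t\in J$ gives $E[|I\cap J|;F]\ge\kappa\rho\log2$. On the other hand, for every $\epsilon>0$,
$$E[|I\cap J|;F]\le2H\epsilon+\beta_1P(\{|I|\ge\epsilon\beta_1\}\cap S).$$
Taking $\epsilon=\kappa\rho\log2/(4H)$ proves (b). ∎

## Bibliography

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22.

Carrington, R. and Fearnhead, P. (2023). Improving power by conditioning on less in post-selection inference for changepoints. arXiv:2301.05636.

Chatterjee, S. (2024). Minmax trend filtering: Generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

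Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Hyun, S., G'Sell, M., and Tibshirani, R. J. (2018). Exact post-selection inference for the generalized lasso path. *Electronic Journal of Statistics*, 12.

Jewell, S., Fearnhead, P., and Witten, D. (2022). Testing for a change in mean after changepoint detection. *Journal of the Royal Statistical Society, Series B*, 84.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association*, 116.

Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electronic Journal of Statistics*, 18.

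Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44.

Liu, K., Markovic, J., and Tibshirani, R. (2018). More powerful post-selection inference, with application to the lasso. arXiv:1801.09037.

Mehrizi, R. V. and Chenouri, S. (2021). Valid post-detection inference for change points identified using trend filtering. arXiv:2104.12022.

Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 2.
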